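\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bB}{\mathbb{B}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\bv}{\mathsf{b}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator*{\argmax}{argmax}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}[section]

\title{The Value of Response Revision for Binary Items in Computerized Adaptive Testing with Unobserved Re-attempts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Fellouris and Chang showed how a computerized adaptive test (CAT) can use revised answers when each item has at least three options, and left binary items open. We study two-parameter logistic items that the examinee attempts a bounded, unobserved number of times. The attempts are independent of each other and of their number, and only the first answer and the number of changes are recorded. The law of the number of attempts is unknown and may vary continuously with the item. The ratio of wrong-to-right to right-to-wrong changes is a known constant. We find the efficient information of such an item in closed form. It gives (i) a lower bound on the asymptotic variance for every item selection strategy, when the unknown laws have full support, and (ii) the asymptotic variance of a weighted partial-credit estimator, when the selected items converge. The two match for a suitable strategy if the best item is unique and revision is immediate. We also prove that this information is at most $8/3$ times the peak Fisher information of the item without revision, whatever the ratio and the number of attempts. The constant is sharp: when the ratio is one, it is attained by four or five attempts at an item whose difficulty equals the ability.
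\end{abstract}

\noindent\emph{MSC:} Primary 62L05; secondary 62P15, 62G20.

\noindent\emph{Keywords:} Computerized Adaptive Testing, Item Response Theory, Response Revision, Runs, Semiparametric Efficiency, Sequential Design.

\section{Introduction}

An educational test is an experiment for estimating one number, the ability $\theta$ of the examinee. In Computerized Adaptive Testing (CAT) the experiment is designed sequentially, usually by choosing the item with the largest Fisher information at the current estimate \cite{lord}. For logistic models, Chang and Ying \cite{cy} proved that this leads to a consistent and asymptotically normal estimator. With $n$ items, the benchmark for the variance is $1/(nJ^*(\theta))$, where $J^*(\theta)$ is the largest information available in the bank.

Adaptive tests usually forbid changes to earlier answers, and proposals to allow them were long assessed by simulation \cite{stocking}. An asymptotic theory was given by Wang, Fellouris and Chang \cite{wfc15,wfc17}, who later extended their approach to a wider class of response models \cite{wfc19}. The method of \cite{wfc15} conditions on the decision to revise and learns from the option that is chosen instead. This requires at least three options. With two, the new answer is determined by the old one, and the conditional likelihood learns nothing from it. Binary items are listed as an open problem at the end of \cite{wfc15}. Its authors also argue that a dichotomous treatment would need both switching probabilities to be calibrated for every item. Models with additional item parameters for answer changes do exist \cite{vdlj}, but we know of no efficiency theory for the case where such parameters are unknown.

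Some assumption on the examinee's behavior is unavoidable. If the decisions to revise are unrestricted, the no-revision variance cannot be improved for binary items (Proposition \ref{prop:need}). We assume that the examinee solves each item a bounded number of times, independently, and changes the answer when a new attempt disagrees with it. Attempts that confirm the answer are not seen. The number of attempts is independent of their outcomes, and its law is unknown and may depend on the item. Apart from the usual item parameters, a single number is taken as known: the ratio $\omega$ of wrong-to-right to right-to-wrong changes. This ratio is commonly reported in empirical work; Vispoel \cite{vispoel}, for instance, found $2.92$.

Our first contribution is the efficiency bound for this model, with a procedure that attains it. The procedure gives credit $1/(1+\omega)$ to an item whose final answer differs from the first. It then weights each item according to the number of times the examinee \emph{returned} to the first answer. This introduces no bias in the estimating equation, because the number of returns turns out to be independent of the first answer. The estimator is strongly consistent for any item selection strategy (Theorem \ref{thm:cons}). When the selected items converge, it is asymptotically normal, with a variance strictly smaller than that of first-answer scoring as soon as a second attempt at the limiting item has positive probability (Theorem \ref{thm:clt}). When the laws of the number of attempts have full support, we prove a lower bound over all estimators and all item selection strategies (Theorem \ref{thm:lower}). It is attained if the best item is unique and revision is immediate, and in a basic case with $\omega=1$ it is attained by the standard selection rule with revision at any time (Theorem \ref{thm:attain}).

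Our second contribution is to determine how large the improvement can be. The number of attempts may be arbitrarily large, so one might expect an unlimited gain. We prove that an item with discrimination $a$ never has efficient information above $\frac83\cdot\frac{a^2}{4}$, where $a^2/4$ is its peak information without revision (Theorem \ref{thm:ceiling}). This holds for every ability, every $\omega$ and every law of the number of attempts, and the constant is best possible. In particular, the gain is not monotone in the effort of the examinee. For $\omega=1$ and an item matched to the ability, it is largest at four or five attempts and decreases afterwards.

The statistical tools are classical. Estimating the weights of an unbiased estimating function in the presence of an unknown mixing law is an idea used by Lindsay \cite{lindsay}, and the lower bound uses the inequalities of Chapman and Robbins \cite{cr} and van Trees \cite{gl}. Lemma \ref{lem:law} is a calculation in the distribution theory of runs \cite{mood}. Estimation from sequences with repetitions deleted was studied, for large alphabets and with other aims, in \cite{fsm}.

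Section 2 describes the model for one item, and Section 3 proves the $8/3$ bound. Section 4 treats the adaptive test. Section 5 gives numerical values, and Section 6 discusses the scope of the results.

\section{Re-attempt model for binary items}

\subsection{Modeling assumptions}

An item is a pair $\bv=(a,\beta)$ in a compact set $\bB\subset(0,\infty)\times\bR$. The first answer follows the two-parameter logistic model, whose success probability and Fisher information are
\[
p=p(\theta;\bv):=\frac{e^{a(\theta-\beta)}}{1+e^{a(\theta-\beta)}},\qquad q:=1-p,\qquad J(\theta;\bv):=a^2pq .
\]
The examinee makes $N$ attempts with outcomes $\xi_1,\dots,\xi_N\in\{0,1\}$, where $1$ means correct. We assume that $N,\xi_1,\xi_2,\dots$ are independent and that
\begin{equation}\label{model}
\Pro(\xi_1=1)=p,\qquad \Pro(\xi_l=1)=u\quad(l\ge2),\qquad \frac uv=\omega\,\frac pq,\quad v:=1-u .
\end{equation}
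The constant $\omega>0$ is known. The law $G$ of $N$ is an unknown distribution on $\{1,\dots,M\}$. The integer $M$ is arbitrary, and our procedures do not use it. We observe only the \emph{record} $(X,R)$, where
\[
X:=\xi_1,\qquad R:=\#\{l<N:\xi_{l+1}\ne\xi_l\}.
\]
Since the item is binary, the record determines the whole sequence of answers entered.

The model can also be described by switching probabilities. Suppose that at each review a wrong answer is corrected with probability $s_0>0$ and a right answer is spoiled with probability $s_1>0$, where $s_0+s_1\le1$, and that the number of reviews is bounded and independent of the outcomes. A review then amounts to making, with probability $s_0+s_1$, a new attempt with $u=s_0/(s_0+s_1)$. Thus \eqref{model} allows unknown, item-specific switching probabilities, subject to $qs_0/(ps_1)=\omega$. We also note the link with \cite{wfc15}: for independent attempts from a nominal response model, the first changed answer has exactly the conditional law assumed there.

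\subsection{Distribution of the record}

Let $K:=\lfloor R/2\rfloor$ be the number of returns to the first answer. To describe the law of the record, we introduce auxiliary variables $L,K',T$. Given $N$, let
\[
\Pro(L=l\mid N)=2^{1-N}\binom{N}{2l+1},\quad l\ge0,\qquad T:=\frac{2L+1}{N}\in(0,1].
\]
Given $(N,L)$, let $K'$ be binomial with parameters $L$ and $s:=4uv$. Set
\begin{equation}\label{pialpha}
\pi_j:=\Pro(K'=j),\qquad \alpha_j:=2\,\Exp\big[(1-T)\ind{K'=j}\big].
\end{equation}
Both quantities are linear in $G$.

\begin{lemma}\label{lem:law}
The probabilities $f(x,r):=\Pro(X=x,R=r)$ are
\begin{equation}\label{law}
\begin{aligned}
f(1,2j)&=p\,(\pi_j-v\alpha_j), &\qquad f(1,2j+1)&=pv\,\alpha_j,\\
f(0,2j)&=q\,(\pi_j-u\alpha_j), & f(0,2j+1)&=qu\,\alpha_j .
\end{aligned}
\end{equation}
In particular, $K$ is independent of $X$, and $f(0,r)=\omega f(1,r)$ for odd $r$.
\end{lemma}

\begin{proof}
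By linearity we may take $N$ to be deterministic. We use generating functions in which $z$ marks $N$. A run of ones contributes $A:=uz/(1-uz)$ and a run of zeros contributes $B:=vz/(1-vz)$. Given $X=1$, the events $\{R=2j\}$ and $\{R=2j+1\}$ therefore have generating functions $u^{-1}A(AB)^j$ and $u^{-1}(AB)^{j+1}$. Their sum is
\[
\Pi_j(z):=\frac{z}{1-z+uvz^2}\left(\frac{uvz^2}{1-z+uvz^2}\right)^{j},
\]
and the second one equals $vz\,\Pi_j(z)$. Given $X=0$, the same holds with $u$ and $v$ interchanged, which leaves $\Pi_j$ unchanged. It remains to show that the coefficients of $z^N$ and $z^{N-1}$ in $\Pi_j$ are $\pi_j$ and $\alpha_j$. With $\eta^2:=1-s+s\zeta$,
\[
\sum_{j\ge0}\zeta^j\,\Pi_j(z)=\frac{z}{1-z+uv(1-\zeta)z^2}
=\frac{z}{\big(1-\frac{1+\eta}{2}z\big)\big(1-\frac{1-\eta}{2}z\big)} .
\]
The coefficient of $z^N$ is
\[
\frac{(1+\eta)^N-(1-\eta)^N}{2^N\eta}=2^{1-N}\sum_{l}\binom{N}{2l+1}(1-s+s\zeta)^l=\Exp\big[\zeta^{K'}\big].
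\]
Since $\binom{N-1}{2l+1}=\binom{N}{2l+1}\big(1-\frac{2l+1}{N}\big)$, the coefficient of $z^{N-1}$ is $2\,\Exp[(1-T)\zeta^{K'}]$.
\end{proof}

\subsection{Partial credit and information}

We score the item by
\[
Z:=\begin{cases}X, & R\text{ even},\\ c:=1/(1+\omega), & R\text{ odd}.\end{cases}
\]
For each $j$ with $\pi_j>0$, define
\[
\tau_j:=\Exp[T\mid K'=j],\qquad \lambda_j:=\frac{\alpha_j}{\pi_j}=2(1-\tau_j),\qquad \kappa:=\frac pu+\frac qv .
\]

\begin{proposition}\label{prop:score}
For every $G$ and every $j$ with $\pi_j>0$,
\begin{equation}\label{moments}
\Exp[Z\mid K=j]=p,\qquad \sigma_j^2:=\Var[Z\mid K=j]=pq\,(1-\lambda_j/\kappa).
\end{equation}
Moreover, for each $\theta$ there is $\varepsilon_0>0$, independent of $\bv$, $G$ and $j$, such that
\begin{equation}\label{eps}
\min\{f(0,2j),f(1,2j)\}\ge\varepsilon_0\pi_j,\qquad \sigma_j^2\ge\varepsilon_0/2 .
\end{equation}
\end{proposition}

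\begin{proof}
By Lemma \ref{lem:law}, $X$ is Bernoulli$(p)$ given $K=j$, and Bernoulli$(c)$ given $R=2j+1$, since $c=pv/(pv+qu)$. Replacing $X$ by $c$ on the latter event preserves the conditional mean. It lowers the conditional variance by
\[
c(1-c)\,\Pro(R=2j+1\mid K=j)=c(1-c)(pv+qu)\lambda_j=pq\lambda_j/\kappa .
\]
For \eqref{eps}, let $\varepsilon_0:=\min_{\bv\in\bB}\min\{p,q,u,v\}^M$ and condition on $N$. If $N\le2j$, then $K=j$ is impossible. Otherwise each of the records $(0,2j)$ and $(1,2j)$ has probability at least $\varepsilon_0$. This gives the first inequality, and hence $\sigma_j^2\ge\varepsilon_0(p^2+q^2)\ge\varepsilon_0/2$.
\end{proof}

Each value of $K$ thus supplies an unbiased estimating function. Combining them by inverse variances leads to the weights and the information
\begin{equation}\label{info}
w_j:=\frac{pq}{\sigma_j^2}=\frac{\kappa}{\kappa-\lambda_j},\qquad
I(\theta;\bv,G):=J(\theta;\bv)\sum_j\pi_jw_j ,
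\end{equation}
where terms with $\pi_j=0$ are omitted. Section 4 shows that $I$ is the efficient information of the item. By \eqref{eps} the weights are bounded, so $I$ is continuous in $(\bv,G)$. Also, $I\ge J$, with strict inequality unless $N=1$ almost surely.

\section{The information of a revisable binary item}

For deterministic $N$, let
\[
\gamma_N:=\Exp[1/T]=2^{1-N}\sum_{k\text{ odd}}\binom Nk\frac Nk .
\]

\begin{lemma}\label{lem:gamma}
We have $\gamma_1=1$ and $\gamma_N=1+\frac{N}{2(N-1)}\gamma_{N-1}$. Hence $\gamma_2=2$, $\gamma_3=5/2$, $\gamma_4=\gamma_5=8/3$, and $\gamma_N$ is decreasing for $N\ge5$.
\end{lemma}

\begin{proof}
The recursion follows from
\[
\sum_{k\text{ odd}}\frac1k\left[\binom Nk-\binom{N-1}{k}\right]=\frac1N\sum_{k\text{ odd}}\binom Nk=\frac{2^{N-1}}{N}.
\]
Its coefficient decreases with $N$, so monotonicity follows by induction from $\gamma_5=\gamma_4$.
\end{proof}

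This is the known recursion for the sums $\sum_{k=0}^{N-1}\binom{N-1}{k}^{-1}$; see \cite{rockett}. We first consider identically distributed attempts.

\begin{proposition}\label{prop:one}
Let $\omega=1$. For fixed $G$, the ratio $I/J$ is a nondecreasing function of $pq$ and is at most $8/3$. When $p=1/2$,
\begin{equation}\label{half}
\frac IJ=\sum_j\frac{\{\Pro(R=2j)+\Pro(R=2j+1)\}^2}{\Pro(R=2j)},
\end{equation}
and this equals $\gamma_N$ if $N$ is deterministic.
\end{proposition}

\begin{proof}
Here $\kappa=2$ and $s=4pq$, so $w_j=1/\tau_j$ and $I/J=\Exp\big[1/\Exp[T\mid K']\big]$. By Jensen's inequality, this is at most $\Exp[1/T]=\sum_NG(N)\gamma_N\le8/3$. The variable $K'$ for a smaller value of $s$ can be obtained by independent binomial thinning of $K'$ for a larger value. A second application of Jensen's inequality therefore gives the monotonicity. If $p=1/2$, then $\sigma_j^2=\frac14\Pro(R=2j\mid K=j)$, which gives \eqref{half}. In this case $K'=L$, so $\Exp[T\mid K']=T$ for deterministic $N$.
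\end{proof}

When $\omega\ne1$ we may have $\kappa<2$. Then $w_j$ can exceed $1/\tau_j$, and this argument fails. Nevertheless, the same constant bounds $I$ relative to the peak information $a^2/4$.

\begin{thm}\label{thm:ceiling}
In model \eqref{model}, for all $\theta$, $\bv$, $\omega$, $M$ and $G$,
\[
I(\theta;\bv,G)\le\frac83\cdot\frac{a^2}{4}.
\]
Equality holds when $\omega=1$, $\beta=\theta$, and either $N\equiv4$ or $N\equiv5$.
\end{thm}

\begin{proof}
The equality cases follow from Proposition \ref{prop:one}. The term $\pi_jw_j=\kappa\pi_j^2/(\kappa\pi_j-\alpha_j)$ is convex in $(\pi_j,\alpha_j)$, so $I$ is convex in $G$. We may therefore take $N$ deterministic, and $N\ge2$.

\emph{Step 1: eliminating $p$ and $u$.} By \eqref{law} and \eqref{eps}, $\lambda_j<\min\{1/u,1/v\}\le2$. The Cauchy--Schwarz inequality gives
\[
\frac{\kappa-\lambda_j}{pq}=\frac{1/u-\lambda_j}{q}+\frac{1/v-\lambda_j}{p}
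\ge D_j:=\Big(\sqrt{1/u-\lambda_j}+\sqrt{1/v-\lambda_j}\Big)^2 .
\]
Since $pq\,w_j=pq+pq\lambda_j/(\kappa-\lambda_j)$, it follows that
\begin{equation}\label{step1}
\frac{4I}{a^2}\le1+\sum_j\pi_jF_j,\qquad F_j:=\frac{4\lambda_j}{D_j}.
\end{equation}
Write $\lambda=\lambda_j$ and $y=1/(uv)=1/u+1/v\ge4$. Then
\[
D_j=y-2\lambda+2\sqrt{\lambda^2+(1-\lambda)y}.
\]
Regard this as a function of $y$ with $\lambda$ fixed. It equals $4(2-\lambda)$ at $y=4$, and it is increasing if $\lambda\le1$. If $\lambda>1$, then $y$ lies in $[4,\lambda^2/(\lambda-1)]$. The function is concave on this interval and equals $\lambda(2-\lambda)/(\lambda-1)$ at the right endpoint. In both cases $F_j\le\max\{\lambda,4(\lambda-1)\}/(2-\lambda)$, that is,
\begin{equation}\label{phi}
F_j\le\phi(\tau_j),\qquad
\phi(\tau):=\max\Big\{\frac1\tau-1,\ \frac2\tau-4\Big\}=\frac1\tau-1+\Big(\frac1\tau-3\Big)^+ .
\end{equation}
The function $\phi$ is convex, so
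\begin{equation}\label{jensen}
\pi_jF_j\le\Exp\big[\phi(T)\ind{K'=j}\big].
\end{equation}

\emph{Step 2: $N\ge9$.} By \eqref{step1}--\eqref{jensen},
\[
\frac{4I}{a^2}\le\gamma_N+e_N,\qquad e_N:=2^{1-N}\sum_{k\text{ odd}}\binom Nk\frac{(N-3k)^+}{k}.
\]
We have $\gamma_{10}<\gamma_9=83/35$, $e_9=54/256$ and $e_{10}=110/512$. The bound is therefore less than $2.6$ for $N=9,10$.

Let $N\ge11$. The term $k=1$ of $e_N$ is $N(N-3)2^{1-N}\le88/1024<0.086$. For $k\ge3$ we use $1/k\le4/(3(k+1))$ and the inequality $z^+\le1.6\cdot2^{z/3}$, which holds because $\max_z z2^{-z/3}=3/(e\log2)<1.6$. Since
\[
\sum_{k\text{ odd}}\binom Nk\frac{2^{-k}}{k+1}=\frac{(3/2)^{N+1}+(1/2)^{N+1}-2}{N+1}\le\frac{(3/2)^{N+1}}{N+1},
\]
the terms with $k\ge3$ contribute at most
\[
\frac{6.4}{N+1}\Big(\frac34\,2^{1/3}\Big)^N\le\frac{6.4}{12}\,(0.945)^{11}<0.287 .
\]
By Lemma \ref{lem:gamma}, $\gamma_N\le\gamma_{11}=1433/630<2.275$. Hence $\gamma_N+e_N<2.648<8/3$.

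\emph{Step 3: $2\le N\le8$.} If $K'\ge1$, then $L\ge1$ and $T\ge3/8$, so $\phi(T)=1/T-1$. By \eqref{jensen},
\[
\sum_{j\ge1}\pi_jF_j\le\Exp\big[(1/T-1)\ind{L\ge1}\big]=\gamma_N-1-N(N-1)2^{1-N}.
\]
In view of \eqref{step1} and Lemma \ref{lem:gamma}, it suffices to show that
\begin{equation}\label{goal}
\pi_0F_0\le N(N-1)2^{1-N}.
\end{equation}
By symmetry and continuity we may assume $u>v$. From \eqref{law}, $\pi_0-v\alpha_0=u^{N-1}$ and $\pi_0-u\alpha_0=v^{N-1}$. Therefore
\[
\pi_0=\frac{u^N-v^N}{u-v},\qquad \pi_0F_0=\frac{4uv\,\alpha_0\pi_0}{(u^{N/2}+v^{N/2})^2}.
\]
Write $u-v=\tanh\vartheta$ and $x=(u-v)^2=1-s\in(0,1)$, and define
\[
Q_N(x):=\sum_l\binom{N-2}{2l}\frac{x^l}{2l+1},\qquad \rho_k:=\frac{\tanh k\vartheta}{k\tanh\vartheta}.
\]
By \eqref{pialpha}, $\alpha_0=2^{2-N}(N-1)Q_N(x)$. Also, $\pi_0/(u^{N/2}+v^{N/2})^2=(N/2)\rho_{N/2}$. Thus \eqref{goal} is equivalent to
\begin{equation}\label{poly}
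(1-x)\,Q_N(x)\,\rho_{N/2}\le1 .
\end{equation}
Now $Q_N(x)$ is nondecreasing in $N$, and $\rho_k$ is decreasing in $k$ by the concavity of $\tanh$ on $(0,\infty)$. Moreover,
\[
\rho_1=1,\qquad \rho_3=\frac{1+x/3}{1+3x},\qquad \rho_4=\frac{1+x}{1+6x+x^2}.
\]
The following inequalities therefore prove \eqref{poly} for $N\le5$, for $N=6,7$, and for $N=8$, respectively:
\begin{align*}
(1-x)\,Q_5(x)&=1-x^2\le1,\\
(1-x)(1+\tfrac x3)\,Q_7(x)&=(1-x)(1+\tfrac x3)(1+\tfrac{10}{3}x+x^2)\le1+\tfrac83x\le1+3x,\\
(1-x^2)\,Q_8(x)&=(1-x^2)(1+5x+3x^2+\tfrac17x^3)\le1+5x+2x^2\le1+6x+x^2 .
\end{align*}
This completes the proof.
\end{proof}

\section{CAT with revisable binary items}

\subsection{Problem formulation}

The behavior of the examinee is described by an unknown \emph{review profile} $\mathbf G$, a continuous map $\bv\mapsto G_\bv$ from $\bB$ to the distributions on $\{1,\dots,M\}$. We call the profile \emph{positive} if $G_\bv(N)>0$ for all $\bv$ and all $N\le M$.

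The test has $n$ items. Let $(X_i,R_i)$ be the complete record of item $i$, with $K_i$ and $Z_i$ as in Section 2. Let $\cF_i$ be generated by the first $i$ records and by any external randomization, whose law does not depend on $(\theta,\mathbf G)$. An \emph{item selection strategy} is a sequence of $\cF_{i-1}$-measurable vectors $\bv_i=(a_i,\beta_i)\in\bB$. As in \cite{wfc15}, a parameter value may be used repeatedly. Given $\cF_{i-1}$, the record of item $i$ has the law \eqref{law} with parameters $(\theta,\bv_i,G_{\bv_i})$. The times at which changes are entered are not part of the data. We set
\[
J^*(\theta):=\max_{\bv\in\bB}J(\theta;\bv),\qquad I^*(\theta):=\max_{\bv\in\bB}I(\theta;\bv,G_\bv),\qquad a^*:=\max_{\bv\in\bB}a .
\]

Let $\hat\theta_n$ be the maximum likelihood estimator based on the first answers, that is, the root of $t\mapsto\sum_{i\le n}a_i\{X_i-p(t;\bv_i)\}$. Here and below, an estimator is set to $0$ if the root does not exist. The \emph{standard strategy} is
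\begin{equation}\label{standard}
\bv_{i+1}\in\argmax_{\bv\in\bB}J(\hat\theta_i;\bv).
\end{equation}
It uses only first answers, so it can be run when changes are entered at any time before the end of the test. A general strategy needs \emph{immediate revision}, meaning that each record is complete before the next item is chosen. Allowing such strategies makes our lower bound stronger.

A sequence $(\theta_n,\mathbf G^n)$ is \emph{local} to $(\theta,\mathbf G)$ if $|\theta_n-\theta|+\sup_\bv\|G^n_\bv-G_\bv\|=O(n^{-1/2})$. An estimator $\check\theta_n$ is \emph{regular} at $(\theta,\mathbf G)$ if $\sqrt n(\check\theta_n-\theta_n)$ converges in law to the same limit under every local sequence.

\subsection{Ability estimation based on weighted partial credit}

For each of the finitely many possible values $j$ of $K$, define
\begin{align*}
S_{n,j}(t)&:=\sum_{i\le n}\ind{K_i=j}\,a_i\{Z_i-p(t;\bv_i)\},\\
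V_{n,j}(t)&:=\sum_{i\le n}\ind{K_i=j}\,a_i^2\{Z_i-p(t;\bv_i)\}^2,\\
J_{n,j}(t)&:=\sum_{i\le n}\ind{K_i=j}\,J(t;\bv_i)=-S_{n,j}'(t).
\end{align*}
The proposed estimator $\tilde\theta_n$ is the root of the strictly decreasing function
\begin{equation}\label{est}
S_n(t):=\sum_j\hat w_{n,j}\,S_{n,j}(t),\qquad
\hat w_{n,j}:=\frac{1+J_{n,j}(\hat\theta_n)}{1+V_{n,j}(\hat\theta_n)} .
\end{equation}
The weights are computed from the examinee's own records. Neither $\mathbf G$ nor $M$ is needed.

\subsection{Asymptotic analysis}

We use three standard facts \cite{hh,williams}. A martingale with bounded increments is $o(n)$ almost surely. A mean-zero martingale with $n$ uniformly bounded increments, divided by $\sqrt n$, converges in law to $\cN(0,\sigma^2)$ if its predictable variation divided by $n$ converges in probability to the constant $\sigma^2$; this also holds for triangular arrays. Finally, by L\'evy's extension of the Borel--Cantelli lemma, for adapted events $E_i$ the sums $\sum_{i\le n}\mathbf 1_{E_i}$ and $\sum_{i\le n}\Pro(E_i\mid\cF_{i-1})$ almost surely either both stay bounded or have ratio tending to $1$.

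\begin{thm}\label{thm:cons}
For any review profile and any item selection strategy, $\hat\theta_n\to\theta$ and $\tilde\theta_n\to\theta$ almost surely.
\end{thm}

\begin{proof}
Fix $\epsilon>0$. By compactness, there is $\Delta>0$ such that $a|p(\theta\pm\epsilon;\bv)-p(\theta;\bv)|\ge\Delta$ on $\bB$. At $t=\theta$, the function defining $\hat\theta_n$ is a martingale with bounded increments. Its value at $\theta+\epsilon$ is therefore at most $o(n)-n\Delta$, and its value at $\theta-\epsilon$ is at least $o(n)+n\Delta$. Hence $\hat\theta_n\to\theta$.

We next show that, almost surely,
\begin{equation}\label{wbound}
0<\inf_{n,j}\hat w_{n,j}\le\sup_{n,j}\hat w_{n,j}<\infty .
\end{equation}
Among the first $n$ items, let $n_j$ have $K_i=j$ and let $n_j'$ have $R_i=2j$. Since $(\hat\theta_n)$ is bounded, there is a finite random $C$ such that
\[
n_j/C\le J_{n,j}(\hat\theta_n)\le Cn_j,\qquad n'_j/C\le V_{n,j}(\hat\theta_n)\le Cn_j .
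\]
By \eqref{eps} and L\'evy's lemma, $(1+n_j)/(1+n_j')$ is bounded. This proves \eqref{wbound}.

By \eqref{moments}, each $S_{n,j}(\theta)$ is a martingale with bounded increments. Thus $S_n(\theta)=o(n)$, whereas $|S_n(\theta\pm\epsilon)-S_n(\theta)|\ge n\Delta\min_j\hat w_{n,j}$. For large $n$, the function $S_n$ therefore changes sign between $\theta-\epsilon$ and $\theta+\epsilon$.
\end{proof}

\begin{thm}\label{thm:clt}
Suppose that, under $(\theta,\mathbf G)$, there is a nonrandom $\bv^\circ\in\bB$ with
\begin{equation}\label{conv}
\frac1n\sum_{i\le n}\|\bv_i-\bv^\circ\|\to0\quad\text{almost surely}.
\end{equation}
Then
\[
\sqrt n\,(\tilde\theta_n-\theta)\longrightarrow\cN\big(0,\ 1/I(\theta;\bv^\circ,G_{\bv^\circ})\big).
\]
If $\mathbf G$ is positive, then $\tilde\theta_n$ is regular. The standard strategy \eqref{standard} satisfies \eqref{conv} whenever $J(\theta;\cdot)$ has a unique maximizer $\bv^\circ$.
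\end{thm}

\begin{proof}
In this proof, $a,J,I,\pi_j,\sigma_j^2,w_j$ are evaluated at $(\theta,\bv^\circ,G_{\bv^\circ})$, and $\pi_j\sigma_j^2:=0$ if $\pi_j=0$. The conditional means of the summands of $J_{n,j}(\theta)$ and $V_{n,j}(\theta)$ are continuous functions of $\bv_i$. The summands are also uniformly Lipschitz in $t$. Hence \eqref{conv} and the martingale strong law give, for any $t_n\to\theta$,
\begin{equation}\label{lln}
J_{n,j}(t_n)/n\to\pi_jJ,\qquad V_{n,j}(t_n)/n\to a^2\pi_j\sigma_j^2 .
\end{equation}
In particular, $\hat w_{n,j}\to w_j$ when $\pi_j>0$.

The predictable variation of $S_{n,j}(\theta)$, divided by $n$, tends to $a^2\pi_j\sigma_j^2$. Increments belonging to different $j$ have product zero. By the martingale central limit theorem and the Cram\'er--Wold device, the variables $S_{n,j}(\theta)/\sqrt n$ converge jointly to independent centered normal variables with these variances. Classes with $\pi_j=0$ are negligible by \eqref{wbound}. Since
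\[
\sum_jw_j^2\,a^2\pi_j\sigma_j^2=J\sum_j\pi_jw_j=I,
\]
we obtain $S_n(\theta)/\sqrt n\to\cN(0,I)$ and $-S_n'(t_n)/n\to I$. The first claim follows from Theorem \ref{thm:cons} and the mean value theorem.

Suppose that $\mathbf G$ is positive. Then the probabilities of the $2M$ possible records are bounded away from zero on $\bB$. Along a local sequence, the chi-square divergence for one record is therefore $O(1/n)$, uniformly in $\bv$. By successive conditioning, the likelihood ratio of the whole test has a bounded second moment, so the laws under $(\theta_n,\mathbf G^n)$ are contiguous to those under $(\theta,\mathbf G)$. Consequently, the consistency of both estimators, the boundedness of the weights, \eqref{conv} and \eqref{lln} all hold in probability under $(\theta_n,\mathbf G^n)$. Under these laws, the $S_{n,j}(\theta_n)$ are sums of martingale differences with the same limiting predictable variations. The preceding argument thus applies with $\theta_n$ in place of $\theta$.

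Finally, under \eqref{standard}, every limit point of $(\bv_i)$ maximizes $J(\theta;\cdot)$, because $J$ is continuous and $\hat\theta_i\to\theta$. This proves the last claim.
\end{proof}

\subsection{Lower bound}

The next theorem allows the strategy and the estimator to depend on $n$, $M$ and $\omega$.

\begin{thm}\label{thm:lower}
Let $\mathbf G$ be positive. For any item selection strategy and any estimator $\check\theta_n$, the following hold.
\begin{enumerate}
\item[(i)] If $\check\theta_n$ is regular at $(\theta,\mathbf G)$, its limit law has variance at least $1/I^*(\theta)$.
\item[(ii)] There are review profiles $\mathbf G^t$, not depending on the procedure, with $\sup_\bv\|G^t_\bv-G_\bv\|=O(|t|)$ and
\[
\lim_{h\to\infty}\ \liminf_{n\to\infty}\ \sup_{|t|\le h/\sqrt n}\ n\,\Exp_{\theta+t,\mathbf G^t}\big[(\check\theta_n-\theta-t)^2\big]\ge\frac1{I^*(\theta)} .
\]
\end{enumerate}
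Moreover, $1/I^*(\theta)\ge3/(2(a^*)^2)$. If $(a^*,\theta)\in\bB$, the latter bound equals $\frac38/J^*(\theta)$.
\end{thm}

\begin{proof}
We first construct a least favorable family. Fix $\bv$, let $f$ be the law of its record under $(\theta,G_\bv)$, and let $p_t,q_t,u_t,v_t$ correspond to ability $\theta+t$. Regarding $Z$ and $K$ as functions of the record, define
\begin{equation}\label{path}
f^t:=f\cdot\Big\{1+(p_t-p)\,\frac{Z-p}{\sigma_K^2}\Big\}.
\end{equation}
By Proposition \ref{prop:score}, this is a probability distribution for small $|t|$, uniformly in $\bv$. Under $f^t$, the probability of $\{K=j\}$ is still $\pi_j$, and the mean of $Z$ given $K$ is $p_t$. For odd $r$, the records $(0,r)$ and $(1,r)$ are multiplied by the same factor, so their ratio is still $\omega$. Hence the mean of $X$ given $K$ is also $p_t$. It follows that $f^t$ has the form \eqref{law} with parameters $p_t,q_t,u_t,v_t$, the same $\pi_j$, and
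\[
\alpha_j^t:=f^t(1,2j+1)/(p_tv_t).
\]

We must show that these numbers arise from a law of $N$. At ability $\theta+t$, consider the linear map that sends $G\in\bR^M$ to the first $M$ entries of $(\pi_0,\alpha_0,\pi_1,\alpha_1,\dots)$, indexed by $r=0,\dots,M-1$. The later entries vanish, both for such $G$ and for $f^t$. By \eqref{pialpha}, the coefficient of $G(N)$ in entry $r$ is $0$ for $N\le r$ and $(u_tv_t)^{\lfloor r/2\rfloor}$ for $N=r+1$. The map is therefore triangular and invertible, and its inverse is smooth in $(t,\bv)$.

Let $G^t_\bv$ be the preimage of $(\pi_0,\alpha_0^t,\pi_1,\alpha_1^t,\dots)$. Its total mass is $\sum_j\pi_j=1$. It is continuous in $\bv$, and it differs from $G_\bv$ by $O(|t|)$ uniformly on $\bB$. Since $\mathbf G$ is positive, $\mathbf G^t$ is a review profile for small $|t|$, and $f^t$ is the law of the record under $(\theta+t,G_\bv^t)$.

As $t\to0$, uniformly in $\bv$, the chi-square divergence of $f^t$ from $f$ is
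\begin{equation}\label{chi}
(p_t-p)^2\sum_j\frac{\pi_j}{\sigma_j^2}=t^2\{I(\theta;\bv,G_\bv)+o(1)\}.
\end{equation}
Likewise, the Fisher information of the family \eqref{path} at $t$ is $I(\theta;\bv,G_\bv)+o(1)$.

(i) Let $t=h/\sqrt n$, and let $\Lambda_n$ be the likelihood ratio of the test under $(\theta+t,\mathbf G^t)$ and $(\theta,\mathbf G)$. By \eqref{chi} and successive conditioning, $\limsup_n\Exp[\Lambda_n^2]\le e^{h^2I^*(\theta)}$. By regularity, $W_n:=\sqrt n(\check\theta_n-\theta)$ converges in law to $W+h$ and to $W$ under these two laws. For bounded continuous $g$, apply the Cauchy--Schwarz inequality to the covariance of $\Lambda_n$ and $g(W_n)$ and let $n\to\infty$. This gives
\[
\big(\Exp[g(W+h)]-\Exp[g(W)]\big)^2\le\big(e^{h^2I^*(\theta)}-1\big)\Var[g(W)].
\]
We may assume $\Exp[W^2]<\infty$. Letting $g$ run through truncations of the identity yields $h^2\le(e^{h^2I^*(\theta)}-1)\Var[W]$. Now let $h\to0$.

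(ii) The score of the test is a sum of $n$ martingale differences. Its Fisher information is thus at most $n\{I^*(\theta)+o(1)\}$, uniformly for $|t|\le h/\sqrt n$. The van Trees inequality \cite{gl} states that, for a smooth prior density vanishing at the ends of an interval, the Bayes quadratic risk is at least the reciprocal of the sum of the average Fisher information and the information of the prior. The density proportional to $(1-nt^2/h^2)^2$ on $|t|\le h/\sqrt n$ has information $10n/h^2$. The supremum in (ii) is therefore at least $1/\{I^*(\theta)+o(1)+10/h^2\}$.

The last assertion follows from Theorem \ref{thm:ceiling}, since $J^*(\theta)=(a^*)^2/4$ when $(a^*,\theta)\in\bB$.
\end{proof}

We now show that the bound is attained.

\begin{thm}\label{thm:attain}
In each of the following cases, $\sqrt n(\tilde\theta_n-\theta)\to\cN(0,1/I^*(\theta))$, and $\tilde\theta_n$ is regular if $\mathbf G$ is positive.
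\begin{enumerate}
\item[(i)] The standard strategy is used, $\omega=1$, the true $G_\bv$ does not depend on $\bv$, and $(a^*,\theta)\in\bB$.
\item[(ii)] Revision is immediate, $\bv\mapsto I(\theta;\bv,G_\bv)$ has a unique maximizer, and the strategy constructed in the proof is used. This strategy depends only on $\bB$ and $\omega$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The item $(a^*,\theta)$ is the unique maximizer of $J(\theta;\cdot)$. It also maximizes $I/J$ by Proposition \ref{prop:one}, and hence it maximizes $I$. Apply Theorem \ref{thm:clt}.

(ii) Fix a dense sequence in $\bB$ and proceed in rounds. In round $k$, administer a batch of $k^4$ items at each of the first $k$ points of the sequence. In each batch, let $\bar p$, $\bar\pi_j$ and $\bar m_j$ be the averages of $X$, $\ind{K=j}$ and $\ind{K=j}(Z-\bar p)^2$, and compute
\[
\bar I:=a^2\bar p^{\,2}(1-\bar p)^2\sum_j\frac{\bar\pi_j^2}{\bar m_j+1/k}.
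\]
End the round with $k^6$ items at a point with the largest $\bar I$.

By Hoeffding's inequality, the probability that some record frequency in round $k$ is in error by more than $k^{-3/2}$ is at most $4Mke^{-2k}$. This is summable. Almost surely, therefore, $\bar p$, $\bar\pi_j$ and $\bar m_j$ are within $O(k^{-3/2})$ of $p$, $\pi_j$ and $m_j:=\pi_j\sigma_j^2$, uniformly over the batches. By \eqref{eps}, $\pi_j\le2m_j/\varepsilon_0$, and so
\[
\frac{\bar\pi_j^2}{\bar m_j+1/k}=\frac{\pi_j^2}{m_j+1/k}+O(k^{-1/2})=\frac{\pi_j^2}{m_j}+O(k^{-1/2}),
\]
with $0/0:=0$. Thus $\bar I-I\to0$ uniformly over the batches. By continuity, density and uniqueness, the point chosen in round $k$ converges to the maximizer $\bv^\circ$. The batches of the first $k$ rounds contain $O(k^6)$ items, while the first $k-1$ rounds have total length of order $k^7$. Hence \eqref{conv} holds, and Theorem \ref{thm:clt} applies.
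\end{proof}

In case (i) with $M\ge4$, let $G$ be positive and tend to the point mass at $4$. Then $I^*(\theta)\to\frac83J^*(\theta)$, so the constant $3/8$ in Theorem \ref{thm:lower} cannot be increased.

Finally, we show that the gain disappears in two natural enlargements of the model. The first corresponds to leaving the decisions to revise unrestricted, as in \cite{wfc15}.

\begin{proposition}\label{prop:need}
Suppose that either (a) the conditional law of $R$ given $X$ and the item is unrestricted, or (b) all items have the same discrimination and $\omega$ is unknown. Then the local minimax bound in Theorem \ref{thm:lower}(ii) holds along a submodel of the enlarged model with $J^*(\theta)$ in place of $I^*(\theta)$.
\end{proposition}

\begin{proof}
Change the ability to $\theta+t$ and keep the conditional law of $R$ given $X$ and the item fixed. This is allowed in (a). In (b), it is achieved by keeping $\mathbf G$ and replacing $\omega$ with $\omega e^{-at}$, which leaves $u$ unchanged. A record then has Fisher information $J(\theta+t;\bv)$, and the van Trees argument applies as before.
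\end{proof}

In the opposite direction, no analogue of Theorem \ref{thm:ceiling} holds when $G$ is known. Take $\omega=1$, $p\ne1/2$ and a known deterministic $N$. Then $R$ is a sum of $N-1$ one-dependent indicators, with mean $2(N-1)pq$ and variance at most $3(N-1)/4$. By the Cram\'er--Rao inequality, the Fisher information of the record is at least $\frac{16}{3}(N-1)a^2p^2q^2(p-q)^2$, which is unbounded in $N$. The constant $8/3$ thus describes what can be gained when the amount of review is not calibrated.

\section{Numerical illustration}

Table \ref{tab} gives the gain $I/J$ for an item with $p=1/2$ and a fixed number of attempts. The entries are computed from \eqref{info}. With equal weights in \eqref{est}, the gain would be $pq/\Var[Z]$, which equals the entry for $N=2$ whenever $N\ge2$. The excess over that entry comes from weighting by the number of returns.

\begin{table}[h]
\centering
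\caption{The gain $I/J$ at $p=1/2$.}\label{tab}
\begin{tabular}{c|cccccc}
\hline
$N$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
$\omega=1$ & 1 & 2.000 & 2.500 & 2.667 & 2.667 & 2.600\\
$\omega=3$ & 1 & 1.600 & 1.696 & 1.681 & 1.662 & 1.649\\
\hline
\end{tabular}
\end{table}

If there is at most one re-attempt and the answer is changed with probability $d$, then at $p=1/2$,
\[
\frac IJ=\Big\{1-\frac{4\omega d}{(1+\omega)^2}\Big\}^{-1}.
\]
The values $d=0.0523$ and $\omega=2.92$ reported in \cite{vispoel} give $I/J\approx1.04$. Large gains therefore require much more review than was observed there.

\section{Conclusions}

In the re-attempt model, changed answers to binary items can be used with one calibrated number in addition to the usual item parameters. We identified the efficient information, proved a lower bound over all item selection strategies for positive review profiles, and gave a procedure that attains it under the conditions of Theorem \ref{thm:attain}. The information of an item is at most $8/3$ times its peak information without revision, and this constant is sharp.

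These results assume more about the examinee than \cite{wfc15} does, and Proposition \ref{prop:need} shows that some such assumption is necessary for any gain. If $\omega$ is misspecified, for example because the examinee infers from later items which answers were wrong, then $\tilde\theta_n$ is in general inconsistent, while $\hat\theta_n$ remains consistent. The lower bound also has a definite scope. It concerns procedures that do not know how the amount of review depends on the item, and it does not cover models for response times. The efficiency bound when $G$ is known to be the same for all items remains open, as does the bound for unobserved re-attempts at items with three or more options.

\end{document}
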